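\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\operatorname{Sp}}

\title{Input Graphs on Which Maltsev List Polymorphisms\\ Have Local Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We fix a connected oriented graph $G$ and consider arc consistent list homomorphism instances with input graph $G$ and arbitrary finite target. We ask for which $G$ the existence of a Maltsev list polymorphism is a local property, and we give a complete answer. The property is first-order exactly when $G$ is a path or the claw. It is characterized by tree obstructions exactly when $G$ is a path, a cycle or the claw. Obstructions of bounded treewidth cover just one more graph, the five-vertex fork. For every other $G$, counting logic needs $\Omega(\log N)$ variables on instances of size $N$.

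This refutes the distinguisher conjecture of Kinne, Murali and Rafiey, and determines the trees on which its existence assertion holds. We also describe the finite sets with three equivalence relations that admit a compatible Maltsev operation. With four equivalence relations the property is not definable in fixed-point logic with counting.
\end{abstract}

\section{Motivation and Background}

\paragraph{CSP Motivation}
A Maltsev polymorphism makes a constraint satisfaction problem tractable \cite{BD}. Recognizing structures that have one is among the meta-questions of \cite{CL}. Kinne, Murali and Rafiey \cite{KMR} proposed a polynomial time algorithm, and Delic and Syed \cite{DS} recently announced one; see \cite{BW} for related problems. We use neither algorithm. Our concern is what the \emph{reasons} for not having a Maltsev polymorphism look like.

A finite structure has a Maltsev polymorphism exactly when all its primitive positive definable relations are rectangular \cite{DR}, but this criterion does not restrict the defining formulas. For digraphs it is enough to look at walks \cite{CEJN}; see also \cite{Kazda}.

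For a set with a lattice of permuting equivalence relations, Pixley \cite{Pixley} found a compatible Maltsev operation when the lattice is finite and distributive. Gumm \cite{G78} showed that permutability alone is not enough, with a counterexample on $25$ elements. There is none on at most $9$ elements \cite{BC}. A $3$-net has a compatible Maltsev operation exactly when it comes from an abelian group \cite{G79}.

\paragraph{Graph Theory Motivation}
The \emph{list} polymorphisms of \cite{KMR} add a parameter, the input graph $G$. The two examples in that paper which separate list polymorphisms from ordinary ones both have the claw as $G$. The paper ends by conjecturing that a local pruning procedure, the computation of \emph{distinguishers}, detects Maltsev list polymorphisms for every $G$. This suggests a question that does not seem to have been asked: \emph{for which $G$ do local obstructions characterize Maltsev list polymorphisms?} The claw turns out to be the only branching tree on which distinguishers suffice.

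\section{Our Results}

Let $\Sp(i,j,l)$ be the tree formed by three paths of lengths $i,j,l$ with a common end, its \emph{center}. The \emph{claw} is $\Sp(1,1,1)$ and the \emph{fork} is $\Sp(1,1,2)$. Names of graphs refer to underlying undirected graphs. We write $C^k$ for $k$-variable logic with counting. The other terms are defined in Section \ref{sec:prelim}.

\begin{theorem}\label{main}
Let $G$ be a connected oriented graph, and consider the arc consistent instances over $G$.
\begin{enumerate}
\item Having a Maltsev list polymorphism is a first-order property if and only if $G$ is a path or the claw.
\item Every instance without one has a tree obstruction if and only if $G$ is a path, a cycle or the claw.
\item If $G$ is the fork, every instance without one has an obstruction of treewidth at most $3$.
\item If $G$ is not a path, a cycle, the claw or the fork, then for every $k$ there are two $C^k$-equivalent instances of size $2^{O(k)}$, exactly one of which has a Maltsev list polymorphism. The other has no obstruction of treewidth at most $k/4-1$.
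\end{enumerate}
\end{theorem}

Obstructions of bounded treewidth can be detected in fixed-point logic \cite{FV}, and every sentence of fixed-point logic with counting is invariant under $C^k$-equivalence for some $k$ \cite{Otto}. So the property is definable in fixed-point logic with counting exactly for paths, cycles, the claw and the fork.

\begin{corollary}\label{conj}
The assertion conjectured in \cite{KMR}, that nonempty distinguishers imply a Maltsev list polymorphism, holds for a tree $G$ if and only if $G$ is a path or the claw. It fails for every connected oriented graph on at least five vertices that is not a path or a cycle.
\end{corollary}

\begin{theorem}\label{equiv}
\begin{enumerate}
\item A finite set with three equivalence relations has a compatible Maltsev operation if and only if conditions \textup{(C1)} and \textup{(C2)} of Definition \ref{cond} hold.
\item For every $k$ there are two $C^k$-equivalent sets with four equivalence relations, of size $2^{O(k)}$, exactly one of which has a compatible Maltsev operation.
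\item Some lattice of permuting equivalence relations on a $20$-element set has no compatible Maltsev operation.
\end{enumerate}
\end{theorem}

Part 1 comes with a normal form, Lemma \ref{coord}. It extends Gumm's theorem from nets to all ternary relations. For subgroups of a product of three groups, a structure theorem of the same shape is due to Neuen and Schweitzer \cite{NS}; here no algebra is given in advance. Part 3 lowers the bound $25$, the smallest we know of in the literature.

The case of paths and cycles is essentially in \cite{CEJN,Kazda}. Our lower bound follows the pattern of \cite{CFI,ABD}. Hiding a trace obstruction from small subspaces is also the idea behind the recent Weisfeiler--Leman lower bounds for groups \cite{WL1,WL2}, and Lemmas \ref{matrices} and \ref{local} are a version of it. What is new in Section \ref{sec:lower} is the passage from there to Maltsev operations on trees with five or six vertices.

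\section{Preliminaries and Notation}\label{sec:prelim}

An oriented graph is a digraph without loops or $2$-cycles. An \emph{instance over $G$} is a finite digraph $H$ with nonempty lists $L(x)\subseteq V(H)$, $x\in V(G)$. Replacing $H$ by $G\times_L H$, we assume that the lists partition $V(H)$ and that arcs of $H$ lie over arcs of $G$. Each arc $xy$ of $G$ then carries an arbitrary relation $E_{xy}\subseteq L(x)\times L(y)$, and its direction plays no role. All our instances are \emph{arc consistent}: each $E_{xy}$ projects onto both lists. For logical purposes, an instance is $H$ with a unary predicate for each list.

A triple $(a,a,b)$ or $(b,a,a)$ is \emph{pinned} to $b$. A ternary operation is \emph{Maltsev} if it sends every pinned triple to its pin. A \emph{Maltsev list polymorphism} is a family of Maltsev operations on the lists that preserves every $E_{xy}$. An instance that has one is called \emph{Maltsev}.

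The digraph $G\times_L H^3$ has vertices $(x;a,b,c)$ with $a,b,c\in L(x)$, and coordinatewise arcs.

\begin{definition}[obstruction]
Let $F$ be a finite digraph with a homomorphism $\phi:F\to G\times_LH^3$. A \emph{solution} is a homomorphism $F\to H$ that sends each $v$ with $\phi(v)=(x;a,b,c)$ into $L(x)$, and to the pin if $(a,b,c)$ is pinned. If there is no solution, $F$ is an \emph{obstruction}.
\end{definition}

An instance is Maltsev exactly when it has no obstruction.

\begin{definition}[distinguishers]
The \emph{distinguishers} are the largest family of sets $DS(x;a,b,c)\subseteq L(x)$ with two properties. The set at a pinned triple contains at most the pin. For adjacent vertices of $G\times_LH^3$, each element of either set has a neighbor in the other.
\end{definition}

By the usual analysis of arc consistency \cite{FV}, all distinguishers are nonempty if and only if there is no tree obstruction. In \cite{KMR} the instance is first made $(2,3)$-consistent, and the pruning uses the pair lists $L(x,y)$ of all pairs $x,y$. When $G$ is a tree this gives the same sets, because $L(x,y)$ is then the composition of the relations along the path from $x$ to $y$.

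A binary relation is \emph{rectangular} if it is a disjoint union of complete bipartite graphs, its \emph{blocks}. A \emph{walk relation} is the composition of the relations along a walk of $G$ that never immediately reverses. If there is no tree obstruction, all walk relations are rectangular. Indeed, walks from $a$ to $c$, from $b$ to $c$ and from $b$ to $d$ give a walk from $(a,b,b)$ to $(c,c,d)$ in $G\times_LH^3$, and a solution on it is a walk from $a$ to $d$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $Y\to Y'$ is onto, every Maltsev operation on $Y'$ lifts to one on $Y$.
\item Suppose some equivalence relations are contained in an equivalence relation $\tau$, and each $\tau$-class has a compatible Maltsev operation. Then so does the whole set.
\item Let $W$ be an abelian group. The only Maltsev operation on $W^2=\{(y,z)\}$ preserving the kernels of $y$, $z$ and $y+z$ is $x_1-x_2+x_3$.
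\end{enumerate}
\end{lemma}
\begin{proof}
(1) Use the pin on pinned triples and any preimage elsewhere.

(2) Use the given operation if $x_1,x_2,x_3$ lie in one class. Return $x_3$ if $x_1,x_2$ lie in one class and $x_3$ in another. Return $x_1$ otherwise.

(3) The three induced operations satisfy $m_1(\mathbf y)+m_2(\mathbf z)=m_3(\mathbf y+\mathbf z)$ and vanish at $0$. So they are equal and additive. Now write $(a,b,c)=(a-b,0,0)+(b,b,c)$.
\end{proof}

\subsection{From Equivalence Relations to Lists}\label{sec:quot}

Let $G$ be a tree, and let $\theta_v$, $v\in V(G)$, be equivalence relations on a finite set $X$. Put $L(v)=X/\theta_v$, and along each arc join the classes that meet. Suppose every list homomorphism comes from exactly one element of $X$. Then the instance is Maltsev if and only if $X$ has a Maltsev operation preserving all $\theta_v$, since a list polymorphism acts pointwise on list homomorphisms. The supposition holds when some vertex carries equality and the relations increase away from it. In that case we list only the relations along the legs.

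\paragraph{The two-sheet construction}
Take finite abelian groups $W_0,W_1$, subgroups $C_t\le W_t$, and surjective homomorphisms $\pi_t:W_t\to M$. On $X=\{(t,y,z):t\in\{0,1\},\ y,z\in W_t\}$ take the kernels of the following maps:
\[
\alpha:(t,y+z),\qquad \beta:(t,y),\qquad \gamma:(t,z),\qquad \delta:\pi_t(y+z),\qquad \eta:(t,y+C_t).
\]
If the data for $t=0$ and $t=1$ coincide, these are congruences of the group $\Z_2\times W_0^2$, so a compatible Maltsev operation exists.

\begin{lemma}\label{sheets}
If a Maltsev operation $m$ preserves $\alpha,\beta,\gamma,\delta$, there is a homomorphism $h:W_0\to W_1$ with $\pi_1h=\pi_0$. If $m$ also preserves $\eta$, then $h(C_0)\subseteq C_1$.
\end{lemma}
\begin{proof}
The classes of $\beta\vee\gamma$ are the two sheets. Hence, using $\beta$ and $\gamma$,
\[
m\big((0,y,z),(0,0,0),(1,0,0)\big)=(1,h(y),h'(z)),\qquad h(0)=h'(0)=0 .
\]
By $\alpha$, the sum $h(y)+h'(z)$ depends only on $y+z$. So $h=h'$ is additive. The last two arguments are $\delta$-related, so $\pi_1h=\pi_0$. If $y\in C_0$, the first two arguments are $\eta$-related, so $h(y)\in C_1$.
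\end{proof}

\begin{example}\label{ex}
Take $W_0=M=\Z_2$ and $W_1=\Z_4$, and give the fork the legs $(\beta)$, $(\gamma)$, $(\alpha,\delta)$. The lists have sizes $20,6,6,6,2$. The map $\Z_4\to\Z_2$ does not split, so this instance is not Maltsev. We show that its distinguishers are nonempty.

Each neighbor of the center has list $W_0\sqcup W_1$. Consider a triple $\mathbf w$ with $w_i\in W_{t_i}$, and put $t=t_1+t_2+t_3 \bmod 2$. Call $\mathbf w$ \emph{fixed} if it is pinned or if $t_1=t_2=t_3$. Then let $D(\mathbf w)$ consist of the pin, or of $w_1-w_2+w_3$. Otherwise let
\[
D(\mathbf w)=\pi_t^{-1}(\pi_{t_1}w_1-\pi_{t_2}w_2+\pi_{t_3}w_3).
\]
For given $t_1,t_2,t_3$, the fixed triples form a subgroup or the empty set, and $D$ is additive on them. So $0$, $1$ or $3$ of the triples $\mathbf y$, $\mathbf z$, $\mathbf y+\mathbf z$ are fixed. In each case the set
\[
\{(t,y,z): y\in D(\mathbf y),\ z\in D(\mathbf z),\ y+z\in D(\mathbf y+\mathbf z)\}
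\]
projects onto all three sets $D$. Use it at the center, and use $w_1-w_2+w_3$ on the list $M$. This family is nonempty and has both defining properties of distinguishers.
\end{example}

\begin{proof}[Proof of Theorem \ref{equiv}(3)]
Let $X$ be the $20$-element set of Example \ref{ex}. Let $\mathcal U$ consist of the following twelve subgroups of $\Z_4^2$: the five subgroups of $2\Z_4^2$, the kernels of $y$, $z$ and $y+z$, and the four subgroups of order at least $8$. This is a sublattice, and reduction modulo $2$ preserves its meets and joins.

For $U\in\mathcal U$, let $\theta_U$ split sheet $1$ into cosets of $U$, and sheet $0$ into cosets of $U\bmod 2$. These relations form a permuting lattice containing $\alpha,\beta,\gamma$. Let $U_0=\{(y,z):y+z\text{ even}\}$. Then $\theta_U\cap\delta=\theta_{U\cap U_0}$. If $U\le U_0$ then $\theta_U\subseteq\delta$, and otherwise $\theta_U\circ\delta=\delta\circ\theta_U=X^2$. Adding $\delta$ and $X^2$ therefore gives a permuting lattice. Lemma \ref{sheets} applies to it.
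\end{proof}

\section{Paths, Cycles, the Claw and the Fork}

\begin{lemma}\label{cycles}
An instance over a path or a cycle whose walk relations are rectangular is Maltsev.
\end{lemma}
\begin{proof}
We use induction on $|V(H)|$; a one-vertex path is trivial. If $G$ is a cycle and all its relations are bijections, use on every list the operation that returns $c$ if $a=b$ and $a$ otherwise.

In the remaining case we form an instance over the line graph of $G$. The list of an arc is the set of blocks of its relation. Two blocks on consecutive arcs are adjacent if they share a vertex. This instance is arc consistent and smaller. Its walk relations pull back to walk relations of the original instance, so they are rectangular. By induction it is Maltsev.

Each $L(x)$ maps onto a relation of the new instance, or onto a list if $x$ ends the path. Lift the operations along these maps. Adjacency means lying in a common block, so it is preserved.
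\end{proof}

Now let $G$ be the claw or the fork, with rectangular walk relations, and let $X$ be the list of the center. For any other vertex $v$, call two elements of $X$ equivalent if they are joined, along the path to $v$, to a common element of $L(v)$. The neighbors of the center give equivalence relations $\alpha,\beta,\gamma$. The far leaf of the fork gives $\delta\supseteq\alpha$.

\begin{lemma}\label{center}
The instance is Maltsev if and only if $X$ has a Maltsev operation preserving these relations.
\end{lemma}
\begin{proof}
The operation at the center of a list polymorphism preserves them. Conversely, the list of a leaf adjacent to the center maps onto the corresponding quotient of $X$, and we lift.

On the long leg $v,w$ of the fork, let $\mathcal B$ be the set of blocks of $E_{vw}$. The image of $L(v)$ in $X/\alpha\times\mathcal B$ is rectangular, with blocks indexed by $X/\delta$. Lift the operation from $X/\delta$ to $\mathcal B$. The image is then closed under the coordinatewise operation. Lift from the image to $L(v)$, and from $\mathcal B$ to $L(w)$.
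\end{proof}

For one of these relations $\theta$, two triples over $X$ are \emph{$\theta$-linked} if they are $\theta$-related in each coordinate. They are then joined in $G\times_LH^3$ by a walk that goes out along a leg and returns. Any solution on this walk gives them $\theta$-related values. In particular, their distinguishers meet the same $\theta$-classes.

\subsection{The claw}

Let $\Phi$ be the image of $X$ in $X/\alpha\times X/\beta\times X/\gamma$.

\begin{definition}\label{cond}
Condition (C1) says that the three binary projections of $\Phi$ are rectangular, and that $\Phi$ is rectangular as a relation between any one coordinate and the other two.

Assume (C1). Two elements of one coordinate are \emph{twins} if they complete a common pair to a tuple of $\Phi$. They then complete the same pairs. Identifying twins gives a relation $\Phi^\circ\subseteq A\times B\times C$ in which any two entries determine the third. A \emph{quadrangle} is a sequence of four tuples of $\Phi^\circ$, not necessarily distinct, whose last two entries are
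\[
(b,c),(b,c'),(b',c'),(b',c)\qquad\text{or}\qquad (b,c),(b',c),(b',c'),(b,c').
\]
Condition (C2) says that the first three $A$-entries of a quadrangle, of either kind, determine the fourth. It requires the same with $B$ or $C$ in the role of $A$.
\end{definition}

\begin{lemma}\label{nec}
If all distinguishers are nonempty, then \textup{(C1)} and \textup{(C2)} hold for $\alpha,\beta,\gamma$. For the fork they also hold for $\delta,\beta,\gamma$.
\end{lemma}
\begin{proof}
For a triple $\mathbf a$ of $\alpha$-classes, let $D(\mathbf a)$ be the set of $\alpha$-classes met by the distinguishers of any triple over $\mathbf a$. This set is well defined and nonempty, and it consists of the pin if $\mathbf a$ is pinned. Do the same for $\beta$ and $\gamma$. If three tuples of $\Phi$ have coordinate triples $\mathbf a,\mathbf b,\mathbf c$, then $\Phi\cap(D(\mathbf a)\times D(\mathbf b)\times D(\mathbf c))$ projects onto each factor. Applying this to pinned triples gives (C1).

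For (C2), fix representatives of all twin classes. In the first three tuples of a quadrangle, $\mathbf b$ and $\mathbf c$ are pinned to the entries of the fourth tuple. So the fourth $A$-entry is the twin class of any element of $D(\mathbf a)$. The argument with $\delta$ is the same.
\end{proof}

\begin{lemma}[normal form]\label{coord}
Suppose \textup{(C1)} and \textup{(C2)} hold and $\alpha\vee\beta\vee\gamma=X^2$. Then there are sets $P,Q,R$, an abelian group $\Gamma$, and surjective labelings
\[
X/\alpha\to Q\times R\times\Gamma,\qquad X/\beta\to P\times R\times\Gamma,\qquad X/\gamma\to P\times Q\times\Gamma
\]
such that three classes have a common element if and only if their labels have the form $(q,r,a)$, $(p,r,b)$, $(p,q,c)$ with $a+b+c=0$.
\end{lemma}
\begin{proof}
We work in $\Phi^\circ$. Let $P,Q,R$ be the sets of blocks of its projections to $B\times C$, $A\times C$ and $A\times B$. Let $A_{qr}$ be the set of elements of $A$ in the blocks $q$ and $r$, and define $B_{pr}$ and $C_{pq}$ likewise.

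On tuples, the three relations of sharing a given entry permute pairwise by (C1), and their join is full. So any two tuples are joined by a step that keeps the $A$-entry, followed by steps that keep $p$. Thus we can change $p$ arbitrarily while keeping $q$ and $r$. By symmetry every $(p,q,r)$ occurs. The tuples over $(p,q,r)$ form a \emph{cell}. As blocks are complete, the cell is a Latin square on $A_{qr}\times B_{pr}\times C_{pq}$.

\emph{Each cell is an abelian group.} By the quadrangle criterion \cite{DK}, a Latin square in which three entries of a quadrangle of the first kind determine the fourth is a group table $a=bc$, up to renaming. In a group table the two kinds of quadrangle give $a_4=a_3a_2^{-1}a_1$ and $a_4=a_1a_2^{-1}a_3$, and all triples $(a_1,a_2,a_3)$ occur. So (C2) makes the group abelian, and we write the cell as $a+b+c=0$.

The operation $a_1-a_2+a_3$ on $A_{qr}$ is read off from quadrangles, so it does not depend on $p$. Hence $A_{qr}$ has a well-defined group of translations, and so do $B_{pr}$ and $C_{pq}$. Each cell identifies its three translation groups. For instance, $h$ on $B_{pr}$ corresponds to $k$ on $C_{pq}$ exactly when $(b+h,c-k)$ and $(b,c)$ have the same $A$-entry.

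\emph{The identifications are consistent.} Two cells that differ in one of $p,q,r$ share one of their three sets, and this identifies their groups. The graph of cells is a Cartesian product of three complete graphs. Its closed walks are generated by triangles within one factor and squares within two factors. The cells of a triangle share one set, so there is nothing to check for triangles.

For a square, by symmetry, fix $p$ and take $b\in B_{pr}$, $b'\in B_{pr'}$, $c\in C_{pq}$, $c'\in C_{pq'}$. Carry a translation $k$ of $C_{pq}$ successively to $h$ on $B_{pr}$, to $k'$ on $C_{pq'}$, and to $h'$ on $B_{pr'}$. The quadrangles of the first kind on $b,b',c,c'$ and on $b+h,\ b'+h',\ c-k,\ c'-k'$ have the same first three $A$-entries. By (C2) their fourth entries agree, so $h'$ corresponds to $k$. Therefore one group $\Gamma$ serves for all cells.

\emph{The constants can be removed.} Choose an origin in each of the sets $A_{qr},B_{pr},C_{pq}$. The cells become $a+b+c=f(p,q,r)$. In the quadrangle on $b,b',c,c'$ above, the alternating sum of the $A$-entries is
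\[
f(p,q,r)-f(p,q',r)+f(p,q',r')-f(p,q,r').
\]
For each $p$ the first three $A$-entries can be prescribed freely. By (C2) the sum is therefore independent of $p$. Fixing $q',r'$, we get $f=f_1(q,r)+f_2(p,r)+f_3(p,q)$. Moving the origins makes $f=0$.
\end{proof}

Each element of $X$ thus has a label $(p,q,r,a,b,c)$. The fibers of $p$, $q$ and $r$ are the classes of $\beta\vee\gamma$, $\alpha\vee\gamma$ and $\alpha\vee\beta$.

\begin{proof}[Proof of Theorem \ref{equiv}(1)]
Necessity is Lemma \ref{nec}, applied to the claw with legs $(\alpha),(\beta),(\gamma)$. For sufficiency we may assume $\alpha\vee\beta\vee\gamma=X^2$, by Lemma \ref{basic}(2). Use any Maltsev operations on $P,Q,R$, and $a_1-a_2+a_3$ on $\Gamma$. Lift them to $X/\alpha$, $X/\beta$ and $X/\gamma$. By Lemma \ref{coord} the lifts preserve $\Phi$. Finally, lift from $\Phi$ to $X$.
\end{proof}

\subsection{The fork}

\begin{lemma}\label{fork}
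An instance over the fork with no obstruction of treewidth at most $3$ is Maltsev.
\end{lemma}
\begin{proof}
By Lemmas \ref{center} and \ref{basic}(2), we may work within one class of $\delta\vee\beta\vee\gamma$, which we call $X$. Lemmas \ref{nec} and \ref{coord} give labels $(\hat p,\hat q,\hat r,\hat a,\hat b,\hat c)$ for $\delta,\beta,\gamma$, with sets $\hat P,\hat Q,\hat R$ and group $\hat\Gamma$. On each class $X_t$ of $\alpha\vee\beta\vee\gamma$ they also give labels $(p,q,r,a,b,c)$ for $\alpha,\beta,\gamma$, with sets $P_t,Q_t,R_t$ and group $\Gamma_t$. We take these sets disjoint for different $t$. Since $\alpha\subseteq\delta$, the label $q$ determines $\hat q$, and $r$ determines $\hat r$.

\begin{claim}\label{cA}
On $X_t$ we have $\hat a=\pi_t(a)+u(q)+v(r)$ for a homomorphism $\pi_t:\Gamma_t\to\hat\Gamma$ and functions $u,v$. The map $(q,g)\mapsto(\hat q,u(q)+\pi_tg)$ sends $Q_t\times\Gamma_t$ onto $\hat Q\times\hat\Gamma$. The same holds for $r$ and $v$.
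\end{claim}

\begin{claim}\label{cB}
For all $s,t$ there is a homomorphism $h_{st}:\Gamma_s\to\Gamma_t$ with $\pi_th_{st}=\pi_s$.
\end{claim}

Assume the claims, and take $h_{tt}$ to be the identity. Fix Maltsev operations, all written $\mu$, on the set of indices $t$, on $\hat Q$ and on $\hat R$. For indices $t_1,t_2,t_3$, put $t=\mu(t_1,t_2,t_3)$ and
\[
h(\mathbf a)=h_{t_1t}(a_1)-h_{t_2t}(a_2)+h_{t_3t}(a_3).
\]
For each triple $\mathbf p$ over these indices choose $p\in P_t$. For each triple $\mathbf q$ use Claim \ref{cA} to choose $(q,g)\in Q_t\times\Gamma_t$ with
\[
\hat q=\mu(\hat q_1,\hat q_2,\hat q_3),\qquad u(q)+\pi_tg=u(q_1)-u(q_2)+u(q_3).
\]
For each triple $\mathbf r$ choose $(r,g')$ in the same way. On pinned triples choose the pin, with $g=0$ or $g'=0$. Define operations on the labels of $\alpha$-, $\beta$- and $\gamma$-classes by the respective values
\[
(q,r,h(\mathbf a)+g+g'),\qquad (p,r,h(\mathbf b)-g'),\qquad (p,q,h(\mathbf c)-g).
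\]
They are Maltsev and preserve the condition in Lemma \ref{coord}. The first induces the operation $(\mu,\mu,\hat a_1-\hat a_2+\hat a_3)$ on $\hat Q\times\hat R\times\hat\Gamma$. Lift this induced operation to $X/\delta$.

Consider the pairs consisting of an $\alpha$-label and a $\delta$-class that lie over the same element of $\hat Q\times\hat R\times\hat\Gamma$. They now carry a Maltsev operation, and $X/\alpha$ maps onto them. Indeed, if a $\delta$-class has the same label as the $\delta$-class of $x$, then by Lemma \ref{coord} it contains an element $(\beta\cap\gamma)$-related to $x$. That element has the same $\alpha$-label as $x$.

Lift the operation on pairs to $X/\alpha$, and lift the other two operations to $X/\beta$ and $X/\gamma$. The lifts preserve $\Phi$. Lifting from $\Phi$ to $X$ gives an operation preserving $\alpha,\beta,\gamma,\delta$.

\medskip\noindent\textbf{Proof of Claim \ref{cA}.}
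Two $\alpha$-classes with the same label meet a common $(\beta\cap\gamma)$-class, on which $\hat a=-\hat b-\hat c$ is constant. So $\hat a$ is a function of $(q,r,a)$. Similarly $\hat b$ is a function of $(p,r,b)$, and $\hat c$ of $(p,q,c)$.

These functions sum to zero whenever $a+b+c=0$. So for fixed $p,q,r$ they are affine in their last variable, with a common linear part. Changing one of $p,q,r$ leaves one of the functions unchanged, so this linear part $\pi_t$ is the same throughout $X_t$.

Fix $p_0\in P_t$, and put $u(q)=-\hat c(p_0,q,0)$ and $v(r)=-\hat b(p_0,r,0)$. This gives the formula for $\hat a$. Moreover $u(q)+\pi_tg=-\hat c(p_0,q,-g)$. The fiber of $p_0$ is a fiber of $\hat p$, so $(\hat q,\hat c)$ takes all values on it. The argument for $r$ is symmetric.

\medskip\noindent\textbf{Proof of Claim \ref{cB}.}
Write $\Gamma_s$ as a direct sum of cyclic groups. It suffices to find, for $g\in\Gamma_s$ of order $n\ge2$, some $g'\in\Gamma_t$ with $ng'=0$ and $\pi_tg'=\pi_sg$.

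Fix $(p,q,r)$ in $X_s$. Choose one class for each of the labels $(q,r,a)$, $(p,r,b)$ and $(p,q,c)$. Let $x(b,c)$ be a common element of the chosen classes for $-b-c$, $b$ and $c$, and put $o=x(0,0)$. Every $\delta$-class meets every fiber of $\hat p$, so some $z\in X_t$ is $\delta$-related to $o$.

For $i\in\Z_n$ and $e\in\{0,1\}$ let $y_{i,e}=(x(ig,eg),o,z)$. We use the links
\[
y_{i,0}\ \beta\ y_{i,1},\qquad y_{i,1}\ \alpha\ y_{i+1,0},\qquad y_{i,e}\ \gamma\ y_{0,e}\ \ (i\ne0),\qquad y_{0,1}\ \delta\ (x(0,g),z,z).
\]
Deleting $y_{0,0}$ and $y_{0,1}$ from this graph of links leaves a forest. So after each link is replaced by its walk, the treewidth is at most $3$, and there is a solution.

Let $z_{i,e}$ be its value at $y_{i,e}$. Then $z_{0,0}=z$, and all $z_{i,e}$ lie in $X_t$. The $b$-label $b_i$ of $z_{i,e}$ is independent of $e$, and its $c$-label $c_e$ is independent of $i$. The $\alpha$-links give $b_i+c_1=b_{i+1}+c_0$. Summing over $i$ shows that $g'=c_1-c_0$ satisfies $ng'=0$.

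The elements $z_{0,1}$ and $z$ have the same $r$, by the $\beta$-link. They have the same $q$, by the links through $y_{1,0}$. So Claim \ref{cA} gives $\hat a(z_{0,1})-\hat a(z)=-\pi_tg'$. By the $\delta$-link and the choice of $z$, this difference equals $\hat a(x(0,g))-\hat a(o)=-\pi_sg$.
\end{proof}

\section{All Other Graphs: Proofs and Analysis}\label{sec:lower}

We first construct an extension problem for abelian groups that is solvable locally but not globally. We then encode it in two ways.

\subsection{A locally solvable equation}

\begin{lemma}\label{matrices}
Let $k\ge1$ and $n=200k$. There are nonzero matrices $N_0,\dots,N_4\in\F_3^{n\times n}$ with $N_j^2=0$ such that, for every $Y\in\F_3^{n\times n}$:
\begin{enumerate}
\item if $\rk N_jYN_j\le k$ for all $j$, then $\rk(Y-\lambda I)\le55k$ for some $\lambda\in\F_3$;
\item if $N_jYN_j=0$ for all $j$, then $Y$ is zero or invertible.
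\end{enumerate}
\end{lemma}
\begin{proof}
Put $d=100k$ and $s=6k$. Let $T_1$ be a $d\times d$ matrix with irreducible characteristic polynomial. Its centralizer is a field with $3^d$ elements. At most $3^{2sd}$ matrices have rank at most $s$. So at most $3^{(2s+1)d}$ matrices $a$ satisfy $\rk[a,T_1]\le s$.

Call $a$ \emph{far} if $\rk(a-\lambda I)\ge4s+2$ for all $\lambda\in\F_3$. Eigenspaces for eigenvalues outside $\F_3$ have dimension at most $d/2$. So a far matrix has at most $d-4s-2$ invariant factors, and its centralizer has codimension at least $(4s+2)d$. For uniformly random $T_2$, the probability that $\rk[a,T_2]\le s$ is therefore at most $3^{-(2s+2)d}$. By the union bound we can fix $T_2$ so that no far matrix has both commutators of rank at most $s$.

Put $N(T)=\binom{I}{T}(-T\ \ I)$. Take the five matrices $N(0)$, $N(I)$, $N(T_1)$, $N(T_2)$ and $\binom{0}{I}(I\ \ 0)$. For $Y=\left(\begin{smallmatrix}a&b\\c&a'\end{smallmatrix}\right)$, the ranks of the matrices $N_jYN_j$ are those of $b$ and of
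\[
c+a'T-Ta-TbT\qquad(T=0,I,T_1,T_2).
\]
In case 1, the matrices $b$, $c$, $a'-a$ and $[a,T_i]$ have ranks at most $k$, $k$, $3k$ and $6k$. So $\rk(a-\lambda I)\le24k+1$ for some $\lambda$, and $\rk(Y-\lambda I)\le53k+2\le 55k$. In case 2 we get $b=c=0$, $a'=a$ and $[a,T_1]=0$.
\end{proof}

Fix $B_0$ so that $B=B_0N_0$ has nonzero trace. The equation $\sum_jN_jS_jN_j=B$ has no solution, since its left side has trace zero.

\begin{lemma}\label{local}
For the subspaces $V\le\F_3^n$ of dimension at most $k$, there are nonempty sets $\mathcal G(V)$ of tuples of matrices $(S_0,\dots,S_4)$ with the following properties.
\begin{enumerate}
\item If $V\le V'$, then $\mathcal G(V')\subseteq\mathcal G(V)$, and each member of $\mathcal G(V)$ agrees on $V$ with a member of $\mathcal G(V')$.
\item If $N_je\in V$ for all $j$, then $\sum_jN_jS_jN_je=Be$ for every member of $\mathcal G(V)$.
\end{enumerate}
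\end{lemma}
\begin{proof}
Let $\mathcal Y(V)$ be the set of matrices $Y$ of rank at most $55k$ such that every $N_jYN_j$ has image in $V$. A sum of two members has rank at most $110k$ and is within rank $55k$ of some $\lambda I$. Since $165k<n$, we have $\lambda=0$. So $\mathcal Y(V)$ is a vector space.

By Lemma \ref{matrices}(2), the map $Y\mapsto(N_jYN_j)_j$ embeds $\mathcal Y(V)$ in $\mathcal Z(V)=\Hom(\F_3^n,V)^5$. The pairing $\sum_j\tr(S_jZ_j)$ identifies the restrictions $(S_j|_V)_j$ with the linear functionals on $\mathcal Z(V)$. Let $\mathcal G(V)$ consist of the tuples whose functional extends $Y\mapsto\tr(BY)$ on $\mathcal Y(V)$.

For $V\le V'$ we have $\mathcal Y(V')\cap\mathcal Z(V)=\mathcal Y(V)$ inside $\mathcal Z(V')$. Functionals on two subspaces that agree on the intersection have a common extension, which gives (1). For (2), take $Y=e\varphi$, where $\varphi$ is an arbitrary row vector.
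\end{proof}

Next we merge the five unknowns into one, using powers of $3$. This is in the spirit of the wildness of subgroups of abelian $p$-groups \cite{RS}.

\begin{lemma}\label{groups}
For every $k\ge 1$ there are abelian groups $M,K,\bar K$ of order $2^{O(k)}$ and exponent dividing $3^9$, a subgroup $M_0\le M$, and homomorphisms $\varepsilon:M\to\bar K$ and $\varpi:K\to\bar K$, with the following properties. For $S\in\Hom(M,K)$ write $\Delta_S=\varepsilon-\varpi S$.
\begin{enumerate}
\item No $\Delta_S$ vanishes on $M_0$.
\item For the subsets $\Omega\subseteq M$ of size at most $k$, there are nonempty sets $\mathcal S(\Omega)\subseteq\Hom(M,K)$ such that $\Delta_S$ vanishes on $\Omega\cap M_0$ for all $S\in\mathcal S(\Omega)$. If $\Omega\subseteq\Omega'$, then $\mathcal S(\Omega')\subseteq\mathcal S(\Omega)$, and each member of $\mathcal S(\Omega)$ agrees on $\Omega$ with a member of $\mathcal S(\Omega')$.
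\end{enumerate}
\end{lemma}
\begin{proof}
Use the last two lemmas with $10k$ in place of $k$, and lift the matrices to $\Z$. Put
\[
M=K=\bigoplus_{j=0}^4(\Z_{3^{2j+1}})^n,\qquad \bar K=(\Z_{3^5})^n,\qquad \varpi(\kappa)=\sum_j3^{4-j}N_j\kappa_j,\qquad \varepsilon(m)=3^4B_0m_0 .
\]
Let $M_0$ be the image of the map $\iota:\Z^n\to M$ given by $\iota(e)=(3^jN_je)_j$. Then $\varepsilon\iota=3^4B$.

A homomorphism $S$ has integer blocks $S_{ij}$, from summand $j$ to summand $i$. For $i>j$ the block is divisible by $3^{2(i-j)}$. So the term $3^{4-i+j}N_iS_{ij}N_j$ of $\varpi S\iota$ is divisible by $3^{4+|i-j|}$. Hence
\[
\Delta_S\,\iota=3^4\Big(B-\sum_jN_jS_{jj}N_j\Big)\pmod{3^5},
\]
and (1) follows by taking traces.

For each $m\in M$ fix integer lifts of its five components. If $m\in M_0$, also fix $e$ with $\iota(e)=m$, and associate the five vectors $N_je$ with $m$ as well. Let $\Lambda(\Omega)$ consist of the integer vectors in the rational span of all vectors associated with elements of $\Omega$. It is a direct summand of $\Z^n$ of rank at most $10k$. Let $V(\Omega)$ be its reduction modulo $3$.

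Let $\mathcal S(\Omega)$ consist of the block diagonal maps whose blocks reduce to a member of $\mathcal G(V(\Omega))$. The inclusions and the vanishing property follow from Lemma \ref{local}.

To extend $S$ from $\Omega$ to $\Omega'$, choose a member of $\mathcal G(V(\Omega'))$ that agrees with the blocks of $S$ on $V(\Omega)$. Extend a basis of $\Lambda(\Omega)$ to a basis of $\Z^n$. Keep the blocks of $S$ on the first part of this basis, and lift the chosen member on the rest.
\end{proof}

\begin{lemma}\label{game}
Let $\mathfrak X_0,\mathfrak X_1$ be relational structures on a set $X$ that is partitioned into fibers. Suppose each fiber $\omega$ has a set $\Omega_\omega\subseteq M$ of size at most $c$. Suppose each $S\in\Hom(M,K)$ gives a permutation $g_S$ of $X$ such that:
\begin{enumerate}
\item $g_S$ permutes each fiber $\omega$, in a way that depends only on $S|_{\Omega_\omega}$;
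\item $g_S$ is a partial isomorphism from $\mathfrak X_0$ to $\mathfrak X_1$ on the union of the fibers $\omega$ for which $\Delta_S$ vanishes on $\Omega_\omega\cap M_0$.
\end{enumerate}
Then $\mathfrak X_0$ and $\mathfrak X_1$ are $C^{\lfloor k/c\rfloor}$-equivalent.
\end{lemma}
\begin{proof}
We play Hella's bijective pebble game \cite{Hella}. Let $\Omega$ be the union of the sets $\Omega_\omega$ over the pebbled fibers. Duplicator maintains $S\in\mathcal S(\Omega)$ such that all pebbled pairs have the form $(x,g_Sx)$. By (2), such a position is a partial isomorphism. Lifting a pair of pebbles keeps the invariant.

For each fiber $\omega$, Duplicator then chooses $S_\omega\in\mathcal S(\Omega\cup\Omega_\omega)$ agreeing with $S$ on $\Omega$. She plays the bijection that equals $g_{S_\omega}$ on $\omega$. If Spoiler pebbles an element of $\omega$, she replaces $S$ by $S_\omega$.
\end{proof}

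\subsection{Two encodings}

We use the data of Lemma \ref{groups}. Fix a map $\rho:M/M_0\to M$ that chooses coset representatives.

\begin{lemma}\label{spiders}
The two-sheet construction gives $C^{\lfloor k/3\rfloor}$-equivalent structures $(X;\alpha,\beta,\gamma,\delta,\eta)$ of size $2^{O(k)}$, exactly one of which has a compatible Maltsev operation.
\end{lemma}
\begin{proof}
Let $W_0=W_1=M\oplus K$, and let $\pi_0=\pi_1=\pi$ be the projection to $M$. Put
\[
C_0=\{(m,\kappa):m\in M_0,\ \varpi\kappa=0\},\qquad C_1=\{(m,\kappa):m\in M_0,\ \varpi\kappa=\varepsilon m\}.
\]
The structure $\mathfrak X_0$ uses $C_0$ on both sheets, so it has a compatible Maltsev operation. The structure $\mathfrak X_1$ uses $C_0$ and $C_1$. If it had one, Lemma \ref{sheets} would give $h(m,0)=(m,Sm)$ for a homomorphism $S$, with $(m,Sm)\in C_1$ for all $m\in M_0$. This contradicts Lemma \ref{groups}(1).

Let $g_S$ fix sheet $0$, and on sheet $1$ apply $(m,\kappa)\mapsto(m,\kappa+Sm)$ to both $y$ and $z$. It preserves $\alpha,\beta,\gamma,\delta$. Take the fibers of $(t,\pi y,\pi z)$, with
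\[
\Omega_\omega=\{\pi y,\ \pi z,\ \pi y-\rho(\pi y+M_0)\}.
\]
The images of $(m,\kappa)$ and $(m',\kappa')$ are congruent modulo $C_1$ exactly when $m-m'\in M_0$ and $\varpi(\kappa-\kappa')=\Delta_S(m-m')$. On the fibers in Lemma \ref{game}(2), the right side is zero whenever $m-m'\in M_0$. So $g_S$ respects $\eta$ there, and Lemma \ref{game} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}(2)]
Write $J^*=\Hom(J,\Z_{3^9})$. Put $U=M\oplus M/M_0$ and $U'=\bar K^*\oplus K^*$. Define endomorphisms $\nu$ of $U$ and of $U'$, and a biadditive map $b$ on $U\times U'$, by
\[
\nu(m,\bar m)=(0,m+M_0),\qquad \nu(\chi,\psi)=(0,\chi\varpi),\qquad b\big((m,\bar m),(\chi,\psi)\big)=\chi(\varepsilon m).
\]
Let $Z=U\oplus U'$ and $T=\nu-1$. Since $\nu^2=0$ and $|Z|$ is odd, both $T$ and $T-1$ are invertible. For $\omega=(u,u',v,v')\in Z^2$ put
\[
\ell_1=(u,u'),\qquad\ell_2=(v,v'),\qquad\ell_3=\ell_1+\ell_2,\qquad\ell_4=\ell_1+T\ell_2 .
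\]
Any two of these maps give an automorphism of $Z^2$.

Let $X$ consist of all $(\omega,a_1,a_2,a_3)$ with $a_i\in\Z_{3^9}$. Put $a_4=f(\omega)-a_1-a_2-a_3$, and let $\theta_i$ be the kernel of $(\ell_i,a_i)$ for $1\le i\le4$. The structure $\mathfrak X_0$ has $f=0$. It is a group with four congruences, so it has a compatible Maltsev operation. The structure $\mathfrak X_1$ has $f(\omega)=b(v,u')$.

\medskip\noindent\textbf{$\mathfrak X_1$ has no compatible Maltsev operation.}
Suppose it has one. The join of the relations $\theta_i\cap\theta_j$, $i\neq j$, is the kernel of $\omega$. Joining this with $\theta_i$ gives the kernel of $\ell_i$. By Lemma \ref{basic}(3), the operation induces $x_1-x_2+x_3$ on $Z^2$.

Apply it to the elements over $(u,0,v,0)$, $0$ and $(0,u',0,v')$ that have all $a_i=0$. These exist because $f$ vanishes at the three points. The result lies over $\omega$, and its coordinate $a_i$ depends only on $\ell_i(\omega)$. Thus $f=\sum_ig_i(\ell_i)$ for some functions $g_i$ on $Z$.

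Fix $i$, and take three successive differences, one in a direction from each $\ker\ell_j$ with $j\ne i$. This kills $f$ and the other three terms. Since $\ell_i(\ker\ell_j)=Z$, all third differences of $g_i$ vanish. So
\[
\sigma_i(x,x')=g_i(x,x')-g_i(x,0)-g_i(0,x')+g_i(0,0)
\]
is biadditive on $U\times U'$, and $f=\sum_i\sigma_i(\ell_i)$. Setting first $v=u'=0$ and then $u=v'=0$ gives
\[
\sigma_3(x,x')=-\sigma_4(x,Tx'),\qquad b(v,u')=\sigma_4(Tv,u')-\sigma_4(v,Tu')=\sigma_4(\nu v,u')-\sigma_4(v,\nu u').
\]
By duality there is $S\in\Hom(M,K)$ with $\psi(Sm)=-\sigma_4((m,0),(0,\psi))$. Take $v=(m,0)$ with $m\in M_0$, and $u'=(\chi,0)$. Then $\chi(\varepsilon m)=\chi(\varpi Sm)$ for all $\chi$. This contradicts Lemma \ref{groups}(1).

\medskip\noindent\textbf{The two structures are equivalent.}
Given $S$, define
\[
\sigma\big((m,\bar m),(\chi,\psi)\big)=\chi(\Delta_S\rho(\bar m))-\psi(Sm),
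\]
and put
\[
g_4=\sigma,\qquad g_3(x,x')=-\sigma(x,Tx'),\qquad g_1=-g_3-\sigma,\qquad g_2(x,x')=-g_3(x,x')-\sigma(Tx,Tx').
\]
The map $\sigma$ is additive in its second argument. It is additive in its first argument at a given pair provided $\Delta_S$ kills the element $\rho(\bar m_1+\bar m_2)-\rho(\bar m_1)-\rho(\bar m_2)$ of $M_0$ determined by that pair.

Assume this for the pairs $(u,v)$, $(u,Tv)$ and $(Tv,v)$. Writing $v=(m,\bar m)$ and $u'=(\chi,\psi)$, expansion gives
\[
\sum_ig_i(\ell_i)=\sigma(\nu v,u')-\sigma(v,\nu u')=b(v,u')+\chi\big(\Delta_S(\rho(m+M_0)-m)\big).
\]
So $\sum_ig_i(\ell_i)=b(v,u')$ as soon as $\Delta_S$ kills four elements of $M_0$ that depend only on $\omega$. Let $\Omega_\omega$ consist of these four elements, together with $m$ and $\rho(\bar m)$ for each $(m,\bar m)\in\{u,v,Tv,u+v\}$.

Let $g_S$ add $g_i(\ell_i)$ to $a_i$ for $i=1,2,3$. It preserves $\theta_1,\theta_2,\theta_3$. On the fibers in Lemma \ref{game}(2) it also adds $g_4(\ell_4)$ to $a_4$, so it respects $\theta_4$ there. Lemma \ref{game} applies with $c=12$, and we rescale $k$.
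\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Part 4.} We first treat the following graphs.
\begin{itemize}
\item For $\Sp(1,2,2)$, use Lemma \ref{spiders} with legs $(\gamma)$, $(\beta,\eta)$, $(\alpha,\delta)$.
\item For $\Sp(1,1,3)$, use the same lemma with legs $(\beta)$, $(\gamma)$, $(\alpha\cap\eta,\alpha,\delta)$. The compatible operations are the same, because $\eta=\beta\vee(\alpha\cap\eta)$.
\item For $K_{1,4}$, put the relations $\theta_1,\dots,\theta_4$ constructed above on the leaves.
\item For the six-vertex tree with two adjacent vertices of degree $3$, put $\theta_1,\dots,\theta_4$ on the leaves, and $\theta_1\cap\theta_2$ and $\theta_3\cap\theta_4$ on their neighbors. The four relations intersect in equality, so Section \ref{sec:quot} applies.
\item For a cycle with a pendant vertex, give each vertex of the cycle the list $\Z_4\times X$. One arc of the cycle carries the shift $(i,x)\mapsto(i+1,x)$, and the others carry the identity. The pendant vertex carries the quotient by the relation that equals $\theta_i$ on the $i$-th copy of $X$.
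\end{itemize}
In the last case, a list polymorphism preserves all shifts of that relation. It therefore preserves their join, whose classes are the four copies of $X$. It restricts to an operation on one copy that preserves all $\theta_i$. The converse is the construction in Lemma \ref{basic}(2), with the same operation on each copy.

These instances are interpreted in the underlying structures by taking copies and quotients. This preserves $C^k$-equivalence up to a constant factor in $k$ \cite{Otto}; classes are counted by counting the elements in classes of each size.

A tree other than a path, the claw or the fork contains one of the four trees listed. A connected graph that is neither a tree nor a cycle contains a cycle with a pendant vertex. Extend the instances to $G$ by using singleton lists on the new vertices and complete relations on the new arcs. This gives the required pair.

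Now let $I'$ be the Maltsev member of the pair and $I$ the other one. Let $F$ have treewidth $w\le k/4-1$, with a homomorphism $\phi$ to $G\times_LH^3$ for the instance $I$. Traverse a rooted tree decomposition of $F$, keeping four pebbles for each vertex of the current bag. When $v$ first appears, pebble the three entries of $\phi(v)$ in $I$. Apply the polymorphism to Duplicator's answers in $I'$, and pebble the result. Assign to $v$ her answer in $I$. Every position is a partial isomorphism, so this assignment respects arcs, lists and pins. Hence $F$ is not an obstruction.

\medskip\noindent\textbf{Part 3} is Lemma \ref{fork}.

\medskip\noindent\textbf{Part 2.} For paths and cycles use Lemma \ref{cycles}. For the claw use Lemmas \ref{center} and \ref{nec} and Theorem \ref{equiv}(1). The fork is excluded by Example \ref{ex}, and all other graphs by Part 4.

\medskip\noindent\textbf{Part 1.} Over a path or the claw there are finitely many walk relations, and (C1) and (C2) are first-order. So the same lemmas give a defining sentence. By Part 4, it remains to exclude cycles and the fork.

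Let $G$ be a directed cycle of length $n$, and let $s$ be a large multiple of $n$. Form $H$ from a directed path of length $s$ from $v$ to $u$, and two directed paths from $u$ to $v$, all internally disjoint. The lists record the distance from $u$ modulo $n$.

If both paths from $u$ to $v$ have length $s+n$, then a walk relation between two levels of $H$ is complete or a perfect matching. So the instance is Maltsev. Suppose instead that the lengths are $s$ and $s+2n$, and let $b_j$ be the vertex at distance $j$ from $u$ on the longer path. Walks of length $s$ lead from $u$ to $v$ and $b_s$, but from $b_{2n}$ only to $v$. So this instance is not Maltsev. For any fixed radius and large $s$, the two instances have the same neighborhood types with the same multiplicities. By Hanf locality \cite{Libkin}, no sentence separates them for all $s$.

For the fork, use the two-sheet construction with $M=\Z_p$ and $W_0=\Z_p^2$, for primes $p$. With $W_1=W_0$ the instance is Maltsev. With $W_1=\Z_{p^2}$ it is not, by Lemma \ref{sheets}. Take ultraproducts over the primes, along a nonprincipal ultrafilter. In both cases $M$ and the kernels of $\pi_0,\pi_1$ become $\mathbb Q$-vector spaces of dimension $2^{\aleph_0}$, and the $\pi_t$ become surjective linear maps. So the two ultraproducts are isomorphic, and no sentence separates the two instances for all $p$.
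\end{proof}

\begin{proof}[Proof of Corollary \ref{conj}]
For trees this is Theorem \ref{main}(2), since the two definitions of distinguishers agree there. A graph as in the second statement has a spanning tree with at least five vertices and a vertex of degree at least $3$. Take a counterexample on this tree, and put complete relations on the remaining arcs. This changes neither the pair lists produced by $(2,3)$-consistency nor the list polymorphisms. So the instance remains a counterexample under the definitions of \cite{KMR}.
\end{proof}

\section{Two Remaining Questions}

We do not know whether the logarithmic bound is tight for trees. That is, for a fixed tree $G$, does every non-Maltsev instance of size $N$ have an obstruction of treewidth $O(\log N)$?

The conjecture in \cite{KMR} also proposes a greedy rule for extracting a polymorphism from the distinguishers. On paths and the claw we have proved that the polymorphism exists, but we have not analyzed that rule.

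\end{document}
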